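# Condensation and finite multistability in the random replicant model with site randomness: a Kac–Rice approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random replicant model of $N$ species with symmetric Gaussian interactions. Species $i$ has self-interaction $a+h_i$, where the $h_i$ have density proportional to $h^n$ on $[0,\Delta]$. We work above the threshold $a_0$ below which the equivalent Lotka–Volterra energy is unbounded. For $n>1$ and $2\Delta^2>(n+1)/(n-1)$, we prove that there is an interval $a_0<a<a_c$ in which, with high probability, every equilibrium is condensed: a single species has abundance of order $\sqrt N$. Throughout this interval the landscape is neither trivial nor glassy. The number of stable equilibria converges in law to an explicit finite random variable. This variable takes every positive integer value and has mean $1/\phi$, where $\phi$ is the fraction of surviving species. Different stable equilibria have different dominant species and a common limiting overlap. For all other parameters with $a>a_0$, except the transition point $a_c$, the equilibrium is unique and uncondensed with high probability.

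## 1. Introduction

This paper concerns the equilibria of the random replicant model (RRM) [2, 3]. Its energy is a quadratic form in the abundances of $N$ species, and we take the matrix of this form to be a Gaussian matrix plus a diagonal with entries $a+h_i$. On the sphere, the same form is minimized by the lowest eigenvector. If the $h_i$ have density proportional to $h^n$ with $n>1$ and are widely enough spread, that eigenvector puts a finite weight on one site [4], by a mechanism analogous to Bose–Einstein condensation [1, 5]. Ikeda [1] asked whether the RRM condenses too, and what this would mean for coevolution.

We answer both questions in the range $a>a_0$, where the energy of the RRM is positive. Condensation does occur, and it has a consequence that is absent on the sphere. Label the species in increasing order of $h_i$. In the condensed phase each stable equilibrium is dominated by one species, which we call its keystone. Each keystone supports only one stable equilibrium, and the set of these keystones converges in law to
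$$
\mathcal K=\Big\{k\ge1:\ \sqrt{\varrho}\,\xi_j+\sqrt{1-\varrho}\,\xi_{jk}>t_*\ \text{ for all }1\le j<k\Big\}.\tag{1}
$$
Here the $\xi_j$ and $\xi_{jk}$ are independent standard Gaussians, and $t_*>0$ and $\varrho\in(0,1)$ are explicit constants. The set $\mathcal K$ is finite and can have any positive size. So even as $N\to\infty$, one sample has a single stable state while another has two or five.

For $h_i=0$, replica and cavity calculations predict a phase with one equilibrium next to a glassy phase [2, 3, 6, 7]. The predicted distribution of abundances was proved in the convex regime $a>2$ in [8]. Species-dependent self-interactions were treated by dynamical mean-field theory in [9, 10]. Kac–Rice calculations for ecosystems [11] and for other random systems [12], including systems with a heterogeneous diagonal [13, 14], separate a phase of zero complexity from one with exponentially many equilibria. Finite nontrivial mean counts are known in parameter windows that shrink as $N$ grows [15]. In the present model a finite random count persists on an open set of parameters, and we obtain its full law.

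The energy is not convex in the condensed phase, and a count with exponential accuracy cannot tell one equilibrium from two. We therefore use the Kac–Rice formula twice. First we dominate the Kac–Rice density, up to a power of $N$, by the law of independent Gaussian cavity fields. This locates all equilibria, stable or not. Then we compute the first moment exactly. Exact first moments were used to prove triviality of spherical landscapes in [16]. Here we combine them with a comparison of ground states of nested subsystems to obtain (1).

Section 2 defines the model, and Sec. 3 develops the counting method. The theorems are stated and proved in Sec. 4, and Sec. 5 discusses them. The Appendix contains an estimate on determinants.

## 2. Model

Let $J$ be an $N\times N$ GOE matrix. It is symmetric, and its entries on and above the diagonal are independent centred Gaussians of variance $(1+\delta_{ij})/N$. For $a>0$ put
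$$
W=J+D,\qquad D=\operatorname{diag}(d_i),\qquad d_i=a+h_i .
$$
The RRM has energy $H(X)=\frac12X\cdot WX$ on the simplex $X\ge0$, $\sum_iX_i=N$.

The numbers $0\le h_1\le\dots\le h_N$ are deterministic and may depend on $N$. We always assume:

**(H1)** The $h_i$ are uniformly bounded, and their empirical law converges weakly to a law $P$ whose support contains $0$.

Write $m_j(\mu)=\int(h+\mu)^{-j}P(dh)$. In the condensed phase we also assume:

**(H2)** There is $\delta\in(0,\frac12)$ such that, for each fixed $L$, for large $N$ and uniformly in $k\le L\log N$,
$$
h_{k+1}-h_k\ge N^{-1/2+\delta},\qquad \frac1N\sum_{i\ne k}\frac1{(h_i-h_k)^2}\to m_2(0)<\infty .
$$

These assumptions make the numbers $(h_i-h_k)^{-2}$, $i\neq k$, uniformly integrable under the average over $i$. We verify them for the density $h^n$ in Sec. 4.3.

If we delete a fixed number of species, leaving $N'$, and multiply the matrix by $\sqrt{N/N'}$, we get a model of the same form with the same $a$ and $P$. Both assumptions are preserved, so our results apply to such subsystems.

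A point $X$ is an equilibrium if $(WX)_i\ge X\cdot WX/N$ for all $i$, with equality when $X_i>0$. When $H>0$ on the simplex, the map $x=NX/(X\cdot WX)$ is a bijection from equilibria to solutions of
$$
Wx=\mathbf 1+z,\qquad x\ge0,\quad z\ge0,\quad x\cdot z=0 .\tag{2}
$$
These are the uninvadable equilibria of the Lotka–Volterra system $\dot x_i=x_i(1-(Wx)_i)$. They are also the constrained critical points on $\mathbb R_+^N$ of
$$
F(x)=\tfrac12x\cdot Wx-\mathbf 1\cdot x .
$$
Since $\min_{c>0}F(cX)=-N^2/(4H(X))$, the functions $F$ and $H$ have the same local and global minimizers up to scaling. From now on an *equilibrium* is a solution of (2).

Let $S=\{i:x_i>0\}$. The *index* of an equilibrium is the number of negative eigenvalues of the submatrix $W_S$. Almost surely all $W_S$ are invertible and every equilibrium has $z_i>0$ outside $S$. There are then finitely many equilibria, and those of index $0$ are exactly the local minima of $F$. We call them *stable*.

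We write $\langle y\rangle=N^{-1}\sum_iy_i$. "With high probability" (w.h.p.) means with probability tending to one. Constants $c,C>0$ do not depend on $N$.

## 3. Theory

### 3.1. Order parameters and self-consistent equations

A *configuration* is a pair $x,z\ge0$ with $x\ne0$ and $x\cdot z=0$. We attach to it the quantities
$$
t=\frac{\sqrt N}{|x|},\quad u=tx,\quad \chi=\frac{\langle du^2\rangle-t\langle u\rangle}{2},\quad \kappa_i=d_i-\chi,\quad g_i=\kappa_iu_i-t-tz_i .\tag{3}
$$
The $g_i$ play the role of cavity fields, and $\chi$ is the susceptibility. By construction,
$$
\langle u^2\rangle=1,\qquad\langle gu\rangle=\chi .\tag{4}
$$
The configuration is an equilibrium if and only if $Ju=-g-\chi u$.

Let $\zeta$ be a standard Gaussian with distribution function $\Phi$, and let $w_j(t)=\mathbb E(t+\zeta)_+^j$. Then
$$
w_1=t\Phi+\Phi',\qquad w_2=\Phi+tw_1,\qquad \mathbb E\,\zeta(t+\zeta)_+=\Phi(t).
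$$
The limit of (4) will turn out to be the system
$$
a=\mu+\Phi(t)m_1(\mu),\qquad f=1-w_2(t)m_2(\mu),\qquad t>0,\quad \mu,f\ge0,\quad\mu f=0 .\tag{5}
$$
Here $\mu=a-\chi$, and $f$ is the condensed fraction of $|x|^2$. Define
$$
a_0=\inf_{\mu>0}\Big[\mu+\tfrac12m_1(\mu)\Big].
$$
If $m_2(0)<2$, define $t_c>0$ by $w_2(t_c)m_2(0)=1$ and put $a_c=\Phi(t_c)m_1(0)$. In this case $a_0=m_1(0)/2<a_c$. If $m_2(0)\ge2$, put $a_c=a_0$.

**Lemma 1.** *For $a>a_0$, the system (5) has a unique solution $(t_*,\mu_*,f)$. If $a>a_c$, then $\mu_*>0$. If $a_0<a<a_c$, then $f>0$. Moreover $R:=\Phi(t_*)m_2(\mu_*)<1$.*

*Proof.* For $t>0$ we have $\Phi<w_2$, so every solution has $\Phi m_2<1$.

The function $w_2$ increases from $\frac12$ to $\infty$ on $t\geq 0$. If $\mu>0$, the equation $f=0$ is therefore solvable exactly when $m_2(\mu)<2$, and it defines an increasing function $t(\mu)$. The derivative of $\mu+\Phi(t(\mu))m_1(\mu)$ is at least $1-\Phi m_2>0$, and its range is $(a_c,\infty)$.

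If $\mu=0$, we need $m_2(0)<2$ and $0<t\le t_c$. Then $a=\Phi(t)m_1(0)$ covers $(a_0,a_c]$ exactly once. ∎

We call $a>a_c$ the *extended phase* and $a_0<a<a_c$ the *condensed phase*, and we fix $a$ in one of them. Put $\phi=\Phi(t_*)>\frac12$ and $\chi_*=a-\mu_*$. The symbols $w_j$ and $m_j$ without arguments mean $w_j(t_*)$ and $m_j(\mu_*)$.

### 3.2. Gaussian comparison

Below, $G$ is a GOE matrix of some size $p\le N$ with off-diagonal variance $1/N$. The next lemma is a standard use of the Sudakov–Fernique inequality [17, Theorem 2.2.3]. For one vector it was applied to the positive orthant in [18].

**Lemma 2.** *Let $\mathcal S$ be a compact set of $p\times l$ matrices $U$ with a common Gram matrix $U^TU=NQ$, and let $\Psi$ be continuous. Let $\Xi$ have $p$ independent $\mathcal N(0,Q)$ rows. Then*
$$
\mathbb E\min_{\mathcal S}\big[\operatorname{tr}U^TGU+\Psi(U)\big]\ge\mathbb E\min_{\mathcal S}\big[-2\operatorname{tr}\Xi^TU+\Psi(U)\big].
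$$
*Both minima have variance at most $4N\operatorname{tr}Q^2$.*

*Proof.* For $U,U'\in\mathcal S$ let $V=U^TU'/N$. In the Frobenius norm, the increments of the two processes have variances $4N(\|Q\|^2-\|V\|^2)$ and $8N(\|Q\|^2-\operatorname{tr}QV)$. The second exceeds the first by $4N\|Q-V\|^2$, so the Sudakov–Fernique inequality applies. The variance bounds follow from the Gaussian Poincaré inequality. ∎

Take $l=1$ and complete the square on the right. For positive definite $K$ this gives
$$
\mathbb E\lambda_{\min}(K+G)\ge-N^{-1}\operatorname{tr}K^{-1}.\tag{6}
$$
Likewise, for $u\ge0$ with $\langle u^2\rangle=1$ and any $\mu>0$, we have $\langle du^2-2\Xi u\rangle\ge a-\mu-\langle\Xi_+^2/(h+\mu)\rangle$. Hence the event
$$
\Omega=\Big\{\|J\|\le3,\ \ x\cdot Wx\ge\tfrac12(a-a_0)|x|^2\text{ for all }x\ge0\Big\}
$$
holds w.h.p. On $\Omega$ we have $H>0$, and $F$ attains its minimum.

At an equilibrium, $Wu\ge t\mathbf 1$, $u\cdot Wu=Nt\langle u\rangle$ and $u\cdot Ju=-2N\chi$. So for a large constant $C_0$, which we now fix, every equilibrium on $\Omega$ satisfies
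$$
t\le C_0,\qquad|\chi|\le C_0,\qquad\langle g^2\rangle\le C_0,\qquad t\langle u\rangle\ge1/C_0 .\tag{7}
$$
We call a configuration *regular* if it satisfies (7). Since $\langle u\rangle\le1$, it then has $t\ge1/C_0$.

### 3.3. Kac–Rice method

For a configuration with support $S$, let $b=\mathbf 1_S/\sqrt N$. Let $K$ be the compression to $u^\perp\subset\mathbb R^S$ of the matrix
$$
\operatorname{diag}(\kappa_i)_{i\in S}-\frac{t}{\langle u\rangle}\,bb^T .\tag{8}
$$
Put $M=K+\chi+G$, where $G$ acts on $u^\perp$. We write $\operatorname{ind}$ for the number of negative eigenvalues of a matrix.

**Lemma 3.** *Let $\mathcal B$ be a Borel set of configurations and $I$ a set of integers. The expected number of equilibria in $\mathcal B$ with index in $I$ is*
$$
\sum_S\int_{\mathcal B}\frac{t^Ne^{-|g|^2/2-N\chi^2/2}}{\sqrt2\,(2\pi)^{N/2}}\;t\langle u\rangle\;\mathbb E\big[|\det M|;\ \operatorname{ind}M\in I\big]\,dx_S\,dz_{S^c}.\tag{9}
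$$

*Proof.* For each $S$, apply the Kac–Rice formula [19, Theorems 6.2 and 6.4] to the Gaussian field $Wx-z-\mathbf 1$ in the variables $(x_S,z_{S^c})$. Its Jacobian is $\pm\det W_S$.

Let $e=u/\sqrt N$. The vector $Ju=tJx$ has covariance $1+ee^T$, and at a zero it equals $-(1+ee^T)g$. This gives the density in (9). At a zero we also have $W_Se=tb$, while the compression of $J_S$ to $u^\perp$ is a GOE matrix independent of $Ju$. Thus $e\cdot W_Se=t\langle u\rangle>0$, and the Schur complement of this entry is distributed as $M$. ∎

The following estimates are proved in the Appendix.

**Lemma 4.** *Let $K$ be any real symmetric matrix of size $p\le N$, let $\chi\in\mathbb R$, and put $M=K+\chi+G$.*

*(i) We have*
$$
\mathbb E(\det M)^2\le e^{N\chi^2}\int_0^\infty\tfrac12y^2e^{-y}\det(K^2+y/N)\,dy .\tag{10}
$$
*In particular, if $R_N=N^{-1}\operatorname{tr}K^{-2}<1$, then $Y=e^{-N\chi^2/2}\det M/\det K$ satisfies $\mathbb EY^2\le(1-R_N)^{-3}$.*

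*(ii) Suppose that $\|K^{-1}\|=o(\sqrt N)$, that $R_N\to R<1$, that $\operatorname{ind}K=j$ is fixed, and that $Z=\sqrt N(\chi-N^{-1}\operatorname{tr}K^{-1})$ is bounded. Then*
$$
\mathbb E|Y|=\frac{e^{-Z^2/(2(1-R))}}{\sqrt{1-R}}+o(1),\qquad\mathbb E\big[|Y|;\ \operatorname{ind}M\ne j\big]\to0 .
$$

### 3.4. Location of the equilibria

Fix a metric for weak convergence. Given $L$ and $\epsilon$, we call a regular configuration *good* if it has the following properties.

- **(G1)** $|t-t_*|+|\chi-\chi_*|\le\epsilon$ and $\max_i|g_i|\le\log N$. The empirical law of $(h_i,g_i)$ is within $\epsilon$ of $P\otimes\mathcal N(0,1)$.
- **(G2)** In the condensed phase, some $k\le L\log N$ satisfies $|u_k^2/N-f|\le\epsilon$. We call $k$ the *keystone*. In the extended phase we set $k=0$.
- **(G3)** $N^{-1}\sum_{i\ne k}(1+g_i^4)/\kappa_i^2\le L$.

**Proposition 5.** *There is $L$ such that, for every $\epsilon>0$, the expected number of regular equilibria that are not good tends to zero.*

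*Proof.* **Step 1: a product bound.** For regular configurations, $K$ and the $\kappa_i$ are bounded. By interlacing, the counting functions of the spectrum of $K$ and of $(\kappa_i)_{i\in S}$ differ by at most $2$. For $1/N\le\theta^2\le2$, the function $\log(\lambda^2+\theta^2)$ has size and total variation $O(\log N)$ on bounded intervals. Hence
$$
\det(K^2+\theta^2)\le N^C\prod_{i\in S}\sigma_i^2,\qquad\sigma_i=\sqrt{\kappa_i^2+\theta^2}.
$$
The function $e^{-y/2}\det(K^2+y/N)$ decreases for $y\ge2N$. Split the integral (10) into this tail and intervals of unit length. We obtain
$$
e^{-N\chi^2/2}\,\mathbb E|\det M|\le N^C\max_{N\theta^2\in\{1,\dots,2N\}}\ \prod_{i\in S}\sigma_ie^{-\theta^2u_i^2/2},\tag{11}
$$
where we used $|u|^2=N$ to distribute the factor $e^{-N\theta^2/2}$ over the sites.

Divide the range of $(t,\chi)$ into cells of side $N^{-2}$. In each cell, freeze $(t,\chi)$ at one of its points, and define $u,\kappa,g$ by (3) with these frozen values. This moves $u$ and $g$ by $O(N^{-3/2})$ in Euclidean norm. It changes the bound given by (9) and (11) by a bounded factor, and (4) still holds up to $o(1)$.

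For fixed $(t,\chi,\theta)$ the bound is now $N^C$ times a product measure $\nu=\bigotimes_i\nu_i$. An absent species has weight $\Phi'(g_i)\,dg_i$ on $g_i<-t$. A present species has weight $\sigma_ie^{-\theta^2u_i^2/2}\Phi'(\kappa_iu_i-t)\,du_i$ on $u_i>0$. Put $\zeta_i=g_i$ in the first case and $\zeta_i=\sigma_iu_i-t$ in the second. With $\alpha_i=\kappa_i/\sigma_i\in(-1,1)$, we find
$$
\nu_i(d\zeta_i)=e^{-(1-\alpha_i)t(t+\zeta_i)_+}\,\Phi'(\zeta_i)\,d\zeta_i,\tag{12}
$$
$$
u_i=\frac{(t+\zeta_i)_+}{\sigma_i},\qquad g_i=\zeta_i-(1-\alpha_i)(t+\zeta_i)_+ .
$$
Since $t\ge1/C_0$, the measure $\nu$ is dominated by the standard Gaussian law. Its total mass is at most $\exp[-c\sum_i(1-\alpha_i)]$.

**Step 2: reduction to typical fields.** There are polynomially many triples $(t,\chi,\theta)$. If the proposition fails, then along a subsequence some triple gives $\nu$-mass at least $N^{-C_1}$ to the configurations of its cell that are not good. The constant $C_1$ does not depend on $L$ or $\epsilon$.

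We always have $1-\alpha_i\ge c\theta^2$, and $1-\alpha_i\ge1$ when $\kappa_i\le0$. Therefore
$$
N\theta^2\le C\log N,\qquad\#\{i:d_i\le\chi\}\le C\log N .\tag{13}
$$
Pass to a subsequence on which $t\to\bar t>0$ and $a-\chi\to\mu$. By (13) and (H1), $\mu\ge0$.

Consider deterministic weights $0\le\beta_i\le N^{-c}$ with bounded sum, and functions $\psi_i$ with a common polynomial bound. By truncation and Hoeffding's inequality,
$$
\max_i|\zeta_i|\le\tfrac12\log N,\qquad\Big|\sum_i\beta_i\big(\psi_i(\zeta_i)-\mathbb E\psi_i(\zeta)\big)\Big|\le\frac1{\log N}\tag{14}
$$
outside a set whose Gaussian measure is smaller than every power of $N$. We can therefore choose a sequence of configurations in the cells that are not good, but for which each of any prescribed countable family of estimates (14) eventually holds. We show that these configurations are eventually good, which is a contradiction.

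**Step 3: the order parameters.** If $\mu>0$, then $\alpha_i\to1$ uniformly. Equations (4) and (14) give $w_2(\bar t)m_2(\mu)=1$ and $\Phi(\bar t)m_1(\mu)=a-\mu$.

If $\mu=0$, then for every $\eta>0$ we eventually have $\sigma_i\le h_i+\eta$ for all $i$. The identity $\langle u^2\rangle=1$ gives $w_2(\bar t)m_2(\eta)\le1$. Hence $w_2(\bar t)m_2(0)\le1$, and $P$ has no atom at $0$. On the sites with $h_i>\eta$, we have $\alpha_i\to1$ uniformly. By Cauchy–Schwarz, the other sites contribute at most $CP([0,\eta])^{1/2}+o(1)$ to $\langle gu\rangle$. Letting $\eta\to0$ gives $\Phi(\bar t)m_1(0)=a$.

In both cases (5) holds, so $(\bar t,\mu)=(t_*,\mu_*)$ by Lemma 1. Since $|g_i|\le|\zeta_i|+2t$, and $g_i-\zeta_i$ tends to zero in empirical measure, (G1) follows. In the extended phase, (G3) follows directly from (14).

**Step 4: the keystone.** In the condensed phase, let $d_k$ be the diagonal entry nearest to $\chi$. By (13), $k\le C\log N$. For $i\ne k$,
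$$
|\kappa_i|\ge\tfrac12|h_i-h_k|\ge\tfrac12N^{-1/2+\delta}\gg\theta .
$$
By uniform integrability, $N^{-1}\sum_{i\ne k}\sigma_i^{-2}\to m_2(0)$. Apply (14) with $\beta_i=1/(N\sigma_i^2)\le4N^{-2\delta}$ for $i\neq k$. This gives (G3), and it gives $N^{-1}\sum_{i\ne k}u_i^2\to w_2m_2=1-f$, which is (G2). Undoing the freezing does not affect these conclusions. ∎

From now on, $L$ is a large constant and $\epsilon=\epsilon_N$ tends to zero sufficiently slowly. Proposition 5 remains valid with this choice, so w.h.p. every equilibrium is good.

### 3.5. Mean number of equilibria

For a good configuration in the condensed phase,
$$
\kappa_k=\frac{t+g_k}{u_k}=O\Big(\frac{\log N}{\sqrt N}\Big),\qquad\kappa_i=(1+o(1))(h_i-h_k)\quad(i\ne k).\tag{15}
$$
Thus $\chi$ is pinned to the self-interaction of the keystone. All other $u_i$ are $O(N^{1/2-\delta}\log N)$, so the keystone is unique.

Let $A=S\cap\{1,\dots,k-1\}$, and call $(k,A)$ the *type* of the configuration. In the extended phase the type is $(0,\emptyset)$. By (3),
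$$
u_i=\frac{(t+g_i)_+}{d_i-\chi}\ \ (i>k),\qquad u_i=\frac{t+g_i}{d_i-\chi}\ \ (i\in A),\qquad u_i=0\ \ (i<k,\ i\notin A).\tag{16}
$$
A species $i<k$ has $\kappa_i<0$, so it satisfies $g_i\le-t$ whether it is present or absent.

Let $T=S\setminus\{k\}$. By (G1) and uniform integrability, the following limits hold uniformly over good configurations:
$$
\frac1N\sum_{i\in T}\kappa_i^{-1}\to\phi m_1,\qquad\frac1N\sum_{i\in T}\kappa_i^{-2}\to R,\qquad\langle u\rangle\to w_1m_1 .\tag{17}
$$

**Lemma 6.** *Uniformly over good configurations, for large $N$,*
$$
\operatorname{ind}K=|A|,\qquad\|K^{-1}\|=o(\sqrt N),\qquad\operatorname{tr}K^{-1}=\sum_{i\in T}\kappa_i^{-1}+o(\sqrt N),\qquad R_N\to R .
$$

*Proof.* Let $\kappa_T=\operatorname{diag}(\kappa_i)_{i\in T}$ and $K_0=\kappa_T-(t/\langle u\rangle)b_Tb_T^T$. By (17),
$$
1-\frac t{\langle u\rangle}\,b_T\cdot\kappa_T^{-1}b_T\to1-\frac{t_*\phi}{w_1}=\frac{\Phi'(t_*)}{w_1}>0 .
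$$
No eigenvalue crosses zero as the rank-one term is switched on, so $\operatorname{ind}K_0=|A|$. By the Sherman–Morrison formula and (17), $K_0^{-1}-\kappa_T^{-1}$ has rank one and bounded norm. In the extended phase, $K$ is the compression of the positive matrix $K_0$ to a hyperplane, and interlacing completes the proof.

In the condensed phase, parametrize $u^\perp$ by the coordinates $y\in\mathbb R^T$, with $y_k=-u_T\cdot y/u_k$. The Gram matrix of this parametrization is $B=1+u_Tu_T^T/u_k^2$, which is bounded. By (15), the form (8) becomes $K_0+K_1$, where $K_1$ has rank at most two and norm $O(N^{-1/2}\log N)$.

Since $\|K_0^{-1}\|=O(N^{1/2-\delta})$, adding $K_1$ does not change the index. Moreover, $K^{-1}$ is orthogonally equivalent to $B^{1/2}(K_0+K_1)^{-1}B^{1/2}$. This matrix differs from $\kappa_T^{-1}$ by a matrix of bounded rank and norm $O(N^{1/2-\delta})$, which gives the remaining claims. ∎

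Let $\mathcal N_{k,A}$ be the number of good equilibria of type $(k,A)$.

**Proposition 7.** *In the extended phase, $\limsup\mathbb E\mathcal N_{0,\emptyset}\le1$. In the condensed phase, for each fixed type,*
$$
\mathbb E\mathcal N_{k,A}\to(1-\phi)^{k-1},
$$
*and the expected number of these equilibria with index different from $|A|$ tends to zero. Moreover, $\mathbb E\mathcal N_{k,A}\le C(1-\phi+\epsilon_N)^{k-1}$ for all types simultaneously.*

*Proof.* **Step 1: change of variables.** The vector $g$ in (3) is the unique solution of $\nabla F_g(x)=z$, where
$$
F_g(x)=\tfrac12x\cdot Dx-\mathbf 1\cdot x-|x|\,(g\cdot x)/\sqrt N .
$$
The derivative of $\nabla F_g$ with respect to $g$ is $-t^{-1}(1+ee^T)$. By homogeneity, the Hessian $\Lambda=\nabla^2F_g$ satisfies $\Lambda_Se=tb$. Its compression to $u^\perp$ is that of $\operatorname{diag}(\kappa_i)$. Hence $\det\Lambda_S=t\langle u\rangle\det K$, and the map $(x_S,z_{S^c})\mapsto g$ has Jacobian
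$$
\tfrac12t^N\cdot t\langle u\rangle\,|\det K|,
$$
which is nonzero on good configurations. Configurations with $x_i=z_i=0$ for some $i$ have a null image and can be ignored. The area formula turns (9) into
$$
\mathbb E\mathcal N_{k,A}=\mathbb E_g\sum\sqrt2\;\mathbb E_G|Y| .\tag{18}
$$
Here $g$ is a standard Gaussian vector, and the sum runs over good configurations of type $(k,A)$ whose field is $g$. By Lemmas 4(i) and 6, the summands are uniformly bounded.

**Step 2: the sum has at most one term.** Put $s=u_k/\sqrt N$. Using (16), define
$$
q(t,\chi)=\frac1N\sum_{i\ne k}u_i^2,\qquad v(t,\chi)=\frac1N\sum_{i\ne k}g_iu_i .
$$
Given $g$ and the type, a configuration is determined by $(t,\chi,s)$, and these numbers satisfy
$$
q+s^2=1,\qquad v+\frac{g_ks}{\sqrt N}=\chi,\qquad(d_k-\chi)s=\frac{t+g_k}{\sqrt N}.\tag{19}
$$
In the extended phase, $s=0$ and the last equation is absent.

Take two good solutions $(t,\chi,s)$ and $(t',\chi',s')$. On the rectangle spanned by $(t,\chi)$ and $(t',\chi')$, each $\kappa_i$ with $i\neq k$ varies by a factor $1+o(1)$. The functions $q$ and $v$ are Lipschitz there, and (G1) and (G3) control their derivatives.

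In the extended phase, the derivative of $(q,v-\chi)$ converges uniformly to
$$
\begin{pmatrix}2w_1m_2&2w_2m_3\\ \Phi'(t_*)m_1&R-1\end{pmatrix}.
$$
This matrix has negative determinant, so the two solutions coincide.

In the condensed phase, $\partial_tv\to\Phi'(t_*)m_1>0$, the derivatives $\partial_\chi v$ and $\partial_tq$ are bounded, and $\partial_\chi q=O(N^{1/2-\delta})$. Let $\rho=|t-t'|+|s-s'|$. The third equation of (19) gives $|\chi-\chi'|\le C\rho N^{-1/2}\log N$. The second then gives $|t-t'|=o(1)\rho$, and the first gives $|s-s'|=o(1)\rho$. So $\rho=0$, and the solutions coincide.

A term can be present only if $g_i\le-t_*+\epsilon_N$ for all $i<k$. This proves the bound for all types.

**Step 3: existence of a term.** Fix a type in the condensed phase. For small $\eta>0$ consider the box
$$
|s-\sqrt f|\le\eta,\qquad|t-t_*|\le\eta^2,\qquad|\chi-d_k|\le N^{-1/2}\log N .
$$
By (14) and the Lipschitz bounds, w.h.p. $q=w_2(t)m_2+o(1)$ and $v=\Phi(t)m_1+o(1)$ uniformly on the box. The residuals of the three equations (19) then have opposite signs on the opposite faces in $s$, $t$ and $\chi$, respectively. The Poincaré–Miranda theorem gives a solution.

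If $g_i<-t$ for all $i<k$, this solution defines through (16) and (3) a configuration of type $(k,A)$ with field $g$. Let $\eta\to0$ slowly. Since $C_0$ and $L$ are large and $\epsilon_N$ decreases slowly, (14) shows that this configuration is good w.h.p. Up to an event of probability $o(1)$, the sum in (18) therefore has a term exactly when $g_i<-t_*$ for all $i<k$.

**Step 4: the value of the term.** Let $\psi_t(\zeta)=\zeta(t+\zeta)_+-\mathbf 1_{\zeta>-t}$. By Gaussian integration by parts, it has mean zero and variance $w_2(t)+\Phi(t)$. By (4), (16) and Lemma 6,
$$
Z=g_ks+\frac1{\sqrt N}\sum_{i>k}\frac{\psi_t(g_i)}{d_i-\chi}+o(1).
$$
Let $\chi_N=d_k$ in the condensed phase and $\chi_N=\chi_*$ in the extended phase. We claim that the random values $(t,\chi,s)$ can be replaced here by $(t_*,\chi_N,\sqrt f)$, with an error that vanishes in probability.

For deterministic $\beta_i$ and $\epsilon\le1$,
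$$
\mathbb E\sup_{|t-t_*|\le\epsilon}\Big|\sum_i\beta_i(\psi_t-\psi_{t_*})(g_i)\Big|^2\le C\epsilon\sum_i\beta_i^2 .\tag{20}
$$
To see this, symmetrize with random signs and condition on $g$. The indicator terms form partial sums over the sites with $|g_i+t_*|\le\epsilon$, and Doob's inequality applies to them. The other terms are integrals over $t$ of signed sums of $\beta_ig_i\mathbf 1_{g_i>-t}$, and Cauchy–Schwarz applies to them.

Now expand
$$
\frac1{d_i-\chi}=\sum_{l\ge0}\frac{(\chi-\chi_N)^l}{(d_i-\chi_N)^{l+1}} .
$$
Good configurations have $|\chi-\chi_N|\le r_N\min_{i>k}(d_i-\chi_N)$ for a deterministic $r_N\to0$. By (20) and the variance of $\psi_{t_*}$, the supremum over $(t,\chi)$ of the contribution of order $l\ge1$ has $L^2$ norm at most $Cr_N^l$. For $l=0$, (20) allows us to replace $t$ by $t_*$. This proves the claim.

After the replacement, $Z$ is a sum of independent variables and does not involve $g_1,\dots,g_{k-1}$. By Lindeberg's theorem, it converges to a centred Gaussian of variance $f+(w_2+\phi)m_2=1+R$. By Lemma 4(ii), the mean of the summand in (18) tends to
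$$
\sqrt{\frac2{1-R}}\,\Big(1+\frac{1+R}{1-R}\Big)^{-1/2}=1 .
$$
Together with Steps 2 and 3, this gives the stated limits. The assertion on the index follows in the same way from the second estimate of Lemma 4(ii). ∎

## 4. Results

### 4.1. Extended phase

For $a>a_c$ the count agrees with the replica-symmetric picture.

**Theorem 1.** *Assume (H1) and $a>a_c$. With high probability there is exactly one equilibrium, and it satisfies $\max_ix_i\le C\log N$. In probability, its fraction of surviving species tends to $\phi$, and the empirical law of the $x_i$ tends to the law of $(t_*+\zeta)_+/[t_*(h+\mu_*)]$, where $h\sim P$ is independent of $\zeta$.*

*Proof.* On $\Omega$ there is at least one equilibrium, and all equilibria are regular. By Propositions 5 and 7, the expected number of regular equilibria is at most $1+o(1)$. So w.h.p. there is exactly one, and it is good. The other claims follow from (G1) and (16). ∎

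For $P=\delta_0$ we get $a_c=a_0=\sqrt2$, which is the threshold predicted in [2, 6].

### 4.2. Condensed phase: finite multistability

In the condensed phase $\mu_*=0$, and (5) has the explicit solution
$$
\phi=\frac a{m_1(0)},\qquad t_*=\Phi^{-1}(\phi),\qquad f=1-w_2(t_*)m_2(0).
$$
For standard Gaussians $\zeta,\zeta'$ with correlation $r\in[0,1]$, define
$$
\Gamma(r)=m_2(0)\,\mathbb E\big[(t_*+\zeta)_+(t_*+\zeta')_+\big].
$$
Then $\Gamma'(r)=m_2(0)\,\mathbb P(\zeta>-t_*,\zeta'>-t_*)\in(0,R]$, while $\Gamma(0)>0$ and $\Gamma(1)=1-f$. So $\Gamma$ has a unique fixed point $\varrho$, and $0<\varrho<1-f$. These are the constants $t_*$ and $\varrho$ in (1).

Let $x^{(k)}$ be the minimizer of $F$ subject to $x_1=\dots=x_{k-1}=0$. We choose it as a function of $(J_{il})_{i,l\ge k}$, by any fixed rule if it is not unique or does not exist.

**Theorem 2.** *Assume (H1), (H2), $m_2(0)<2$ and $a_0<a<a_c$.*

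*(a) With high probability, every equilibrium has a keystone $k$, with*
$$
\frac{x_k^2}{|x|^2}=f+o(1),\qquad\frac{|x|^2}N=t_*^{-2}+o(1),\qquad\max_{i\ne k}x_i=o(\sqrt N),\qquad\frac{|S|}N=\phi+o(1).
$$

*(b) With high probability, any two equilibria $x,x'$ with different keystones satisfy $x\cdot x'/(|x||x'|)=\varrho+o(1)$.*

*(c) Let $\mathcal K_N$ be the set of keystones of stable equilibria. With high probability, for each $k\in\mathcal K_N$ the only stable equilibrium with keystone $k$ is $x^{(k)}$. The law of $\mathcal K_N$ converges in total variation to the law of the set $\mathcal K$ in (1). Hence the number of stable equilibria converges in law to $|\mathcal K|$, and*
$$
\mathbb E|\mathcal K|=1/\phi,\qquad\mathbb P(|\mathcal K|=l)>0\quad\text{for every }l\ge1 .
$$

*(d) The expected number of regular equilibria of index $j$ tends to $(1-\phi)^j/\phi^{j+1}$. The expected total number of regular equilibria tends to $1/(2\phi-1)$.*

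The cutoff (7) in part (d) removes no equilibrium w.h.p. As a check, the alternating sum of the limits in (d) equals $1$, as Morse theory requires.

*Proof of (a) and (d).* Part (a) follows from Proposition 5, (15) and (16).

There are $2^{k-1}$ types with keystone $k$, and $2(1-\phi)<1$. So we may sum Proposition 7 over types by dominated convergence. For index $j$ the limit is
$$
\sum_{k\geq1}\binom{k-1}{j}(1-\phi)^{k-1}=\frac{(1-\phi)^j}{\phi^{j+1}},
$$
and the total is $\sum_k(2-2\phi)^{k-1}=1/(2\phi-1)$. This proves (d).

The same summation shows that the largest keystone label is tight, and that w.h.p. every stable equilibrium has a type $(k,\emptyset)$.

*Proof of (b).* We bound the energy of two coupled copies, as in the Guerra–Talagrand method for spin glasses. Put $\mathcal L(u)=u\cdot Wu/N-2t_*\langle u\rangle$. By (17), every good equilibrium satisfies
$$
\mathcal L(u)=(t-2t_*)\langle u\rangle=\ell_*+o(1),\qquad\ell_*=-t_*w_1m_1=a-w_2m_1 .\tag{21}
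$$

Fix $\gamma>0$. Call the sites with $h_i\le\eta$ *soft* and the others *stiff*. Choose a continuity point $\eta>0$ of $P$ so small that $w_2\int_{[0,\eta]}h^{-2}dP\le\gamma$ and, for large $N$,
$$
\frac1N\sum_{i\text{ soft}}u_iu_i'\le\gamma\tag{22}
$$
for all good pairs with different keystones. This is possible for two reasons. The keystone sites contribute $o(1)$ by (a). On the other soft sites, $N^{-1}\sum u_i^2$ is small by (G3), Cauchy–Schwarz and uniform integrability. By (a), such pairs also have $\langle uu'\rangle\le1-f+o(1)$.

Fix $r\in[0,1-f/2]$ with $|r-\Gamma(r)|\ge4\gamma$, and let $\tau\le\min(\gamma,f)/4$. Let $\mathcal S$ be the set of pairs $u,u'\ge0$ that satisfy (22), $\langle u^2\rangle=\langle u'^2\rangle=1$ and $|\langle uu'\rangle-r|\le\tau$. Let $(\zeta_i,\zeta_i')$ be independent pairs of standard Gaussians with correlation $r$. For $\mu>0$ put $y_i=(t_*+\zeta_i)_+/(h_i+\mu)$, and define $y'$ likewise. Completing the square gives
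$$
\langle du^2-2(t_*+\zeta)u\rangle\ge a-\mu-\langle(h+\mu)y^2\rangle+\langle(h+\mu)(u-y)^2\rangle .\tag{23}
$$
The first three terms on the right sum to at least $\ell_*-\mu-o(1)$ w.h.p.

For small $\mu$, w.h.p. the stiff part of $\langle yy'\rangle$ is within $3\gamma/2$ of $\Gamma(r)$, and $\langle y^2\rangle,\langle y'^2\rangle\le1$. On $\mathcal S$, the stiff part of $\langle uu'\rangle$ is within $5\gamma/4$ of $r$. These two stiff overlaps differ by at least $\gamma$, so
$$
\frac1N\sum_{i\text{ stiff}}\big[(u_i-y_i)^2+(u_i'-y_i')^2\big]\ge\gamma^2/2 .
$$
Take also $\mu\le\eta\gamma^2/8$. Then w.h.p. the left side of (23), summed over the two copies, is at least $2\ell_*+\eta\gamma^2/4-o(1)$ throughout $\mathcal S$.

Rotate $u'$ in the plane of $u$ and $u'$ until the overlap is exactly $r$, and apply Lemma 2 to the rotated pairs. The rotation moves $u'$ by $O(\tau\sqrt N)$, so w.h.p. it changes both functionals by $O(\tau)$. For small $\tau$ we conclude that w.h.p.
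$$
\mathcal L(u)+\mathcal L(u')\ge2\ell_*+\eta\gamma^2/8\qquad\text{on }\mathcal S .
$$
By (21), $\mathcal S$ contains no pair of good equilibria. Finitely many such sets cover all overlaps $r\le 1-f/2$ with $|r-\Gamma(r)|\ge4\gamma$. Since $\gamma$ is arbitrary, (b) follows.

*Proof of (c).* **Step 1: the ground state has keystone $1$.** For a set $I$ of species, let $E(I)$ be the minimum of $F$ over $x\ge0$ supported on $I$ with $|x|\le C_0\sqrt N$. The norm constraint is inactive on $\Omega$. The Gaussian Poincaré inequality gives $\operatorname{Var}E(I)\le CN$.

Take $I=\{1,\dots,N-1\}$ and $I'=\{2,\dots,N\}$. Then $E(I)$ has the same law as the variable $\tilde E$ obtained from $E(I')$ by replacing each $d_i$ with $d_{i-1}$. We always have $\tilde E\le E(I')$. By (G2) for the subsystem $I'$, its minimizer w.h.p. has $x_k^2\ge cN$ at some $k\le C\log N$. With this minimizer as a trial state, (H2) gives $\tilde E\le E(I')-cN^{1/2+\delta}$ w.h.p. Hence
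$$
\mathbb E\,E(I)\le\mathbb E\,E(I')-cN^{1/2+\delta},
$$
and Chebyshev's inequality gives $E(I)<E(I')$ w.h.p.

So w.h.p. the global minimizer has $x_1>0$. It is stable and therefore has a type $(k,\emptyset)$, which forces $k=1$. Since $\mathbb E\mathcal N_{1,\emptyset}\to1$, it is w.h.p. the only equilibrium with keystone $1$.

**Step 2: identification of the stable equilibria.** Fix $k$ and apply Step 1 to the subsystem $\{k,\dots,N\}$. With high probability, $x^{(k)}$ is the only equilibrium of that subsystem with keystone $k$. An equilibrium of the full system of type $(k,\emptyset)$ is such an equilibrium, so it equals $x^{(k)}$.

Conversely, $x^{(k)}$ has index $0$. Almost surely it is an equilibrium of the full system exactly when the deleted species cannot invade, that is, when
$$
(Ju^{(k)})_j>t^{(k)}\qquad\text{for all }j<k .\tag{24}
$$
Here $u^{(k)}$ and $t^{(k)}$ are defined from $x^{(k)}$ by (3), and $t^{(k)}\to t_*$ in probability.

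**Step 3: the limit law.** Fix $k_0$. The entries $(J_{il})_{i,l>j}$ determine all $u^{(k)}$ with $k>j$, as well as all variables in (24) whose row index exceeds $j$. Given these entries, the vector $((Ju^{(k)})_j)_{j<k\le k_0}$ is centred Gaussian with covariance $\langle u^{(k)}u^{(l)}\rangle$.

For $k\ne l$ this covariance tends to $\varrho$ in probability. Indeed, the proof of (b) used only (21), (22) and the bound $\langle uu'\rangle\le1-f+o(1)$. The vectors $u^{(k)}$ and $u^{(l)}$ have these properties, because they are good equilibria of their own subsystems with different keystones.

By successive conditioning, the rows converge jointly to independent Gaussian vectors with unit variances and correlation $\varrho$. Thus $\mathcal K_N\cap[1,k_0]$ converges in law to $\mathcal K\cap[1,k_0]$. Tightness of the largest keystone gives convergence in total variation.

Finally, $\mathbb P(k\in\mathcal K)=(1-\phi)^{k-1}$, which sums to $1/\phi$. Given $(\xi_j)$, the events $\{k\in\mathcal K\}$ for $k\ge2$ are independent. Their probabilities lie in $(0,1)$ and are almost surely summable. So $\mathcal K$ equals any given finite set containing $1$ with positive probability. ∎

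### 4.3. Power-law distribution

We now take the distribution studied in [1], namely $P(dh)=(n+1)h^n\Delta^{-n-1}dh$ on $[0,\Delta]$, with $n>-1$. For $n>1$ put $\Delta_c=\sqrt{(n+1)/(n-1)}$. This is the point at which the lowest eigenvector of $W$ condenses [1, 4].

**Corollary 3.** *Let the $h_i$ be either the quantiles $\Delta((i-1)/N)^{1/(n+1)}$ or an ordered independent sample from $P$, independent of $J$.*

*(i) If $n\le1$, or if $n>1$ and $\Delta\le\Delta_c/\sqrt2$, the conclusions of Theorem 1 hold for all $a>a_0$.*

*(ii) If $n>1$ and $\Delta>\Delta_c/\sqrt2$, then*
$$
a_0=\frac{n+1}{2n\Delta},\qquad a_c=\frac{n+1}{n\Delta}\,\Phi(t_c),\qquad w_2(t_c)=\frac{\Delta^2}{\Delta_c^2}.
$$
*The conclusions of Theorem 1 hold for $a>a_c$. Those of Theorem 2 hold for $a_0<a<a_c$, with $\phi=an\Delta/(n+1)$. For a random sample, the expectations in (d) are conditional on the $h_i$ and converge in probability.*

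*Proof.* For $n\le1$ we have $m_2(0)=\infty$. For $n>1$ we have $m_1(0)=(n+1)/(n\Delta)$ and $m_2(0)=\Delta_c^2/\Delta^2$. Assumption (H1) is clear, so it remains to check (H2) for $n>1$. For a random sample it suffices to do so on events of probability tending to one.

Put $p=1/(n+1)<\frac12$ and $l=\lceil\log^2N\rceil$, and write $h_i=\Delta U_i^p$. With high probability, $U_{l+1}\le2l/N$ and $U_{i+1}-U_i\ge1/(N\log^3N)$ for all $i\le l$. These bounds give $h_{i+1}-h_i\ge N^{-p-o(1)}$ for $i\le l$, which is the first part of (H2).

Also w.h.p. only $O(l)$ sites have $h_i\le2h_l$. For $k\le l$, they contribute at most $N^{2p-1+o(1)}=o(1)$ to the average in (H2). At the other sites, $(h_i-h_k)^{-2}\le4h_i^{-2}$, and this bound is uniformly integrable by the law of large numbers. Since $h_l\to0$, the second part of (H2) follows. The same estimates hold deterministically for the quantiles. ∎

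For example, $n=2$ and $\Delta=\sqrt3$ give $a_0\approx0.433$ and $a_c\approx0.590$. For $\Delta_c/\sqrt2<\Delta<\Delta_c$, the ecosystem has a condensed phase although the lowest eigenvector of its interaction matrix does not condense.

## 5. Summary and discussions

We have shown that site randomness opens a condensed phase in the Gaussian RRM when $m_2(0)<2$ and the lowest $h_i$ are separated as in (H2). One species then holds a fraction $f$ of the squared abundance, although its share of the total population is only of order $N^{-1/2}$. Species $k$ plays this role in a stable state exactly when the $k-1$ less self-regulated species all fail to invade $x^{(k)}$. The resulting states differ in more than their keystones. By Theorem 2(b), the mean square difference of the normalized abundances of the remaining species tends to $2(1-f-\varrho)>0$.

The results also constrain the replicator dynamics $\dot X_i=X_i[X\cdot WX/N-(WX)_i]$, by standard arguments [20]. The energy $H$ is a strict Lyapunov function and there are finitely many rest points, so every trajectory converges. If all species are initially present, the limit is an equilibrium. Equilibria of positive index are hyperbolic and attract only a null set. In the condensed phase, w.h.p. almost every initial condition therefore leads to one of the states $x^{(k)}$, $k\in\mathcal K_N$, rescaled to the simplex.

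The threshold $a_0$ is sharp for the boundedness of $F$. As $a\downarrow a_0$ we have $t_*\to0$, so the equilibria in Theorems 1 and 2 have $x\cdot Wx/|x|^2=t\langle u\rangle$ arbitrarily small. Using them as trial states shows that, under the assumptions of those theorems on the $h_i$, $F$ is unbounded below w.h.p. for every $a<a_0$.

Several questions remain open.

- The RRM itself is still well defined for $a\le a_0$, and we prove nothing about its equilibria there. The domination (12) relies on $t>0$, which corresponds to positive energy.
- For saddles we have computed only mean numbers. We expect that each stable state with keystone $k$ is accompanied by exactly $\binom{k-1}{j}$ equilibria of index $j$.
- The point $a=a_c$ is excluded. We expect the keystones to become available one at a time in a window around it.
- Our proof uses both the Gaussian law and the symmetry of $J$. It would be useful to know whether (1) survives for general Wigner matrices and for partly reciprocal interactions.

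## Appendix. Proof of Lemma 4

We start from two duality formulas of a known type [21, 22], and include their derivation. By orthogonal invariance we may take $K=\operatorname{diag}(\lambda_l)$. Put $c_l=\lambda_l+\chi$. Let $\xi_1,\xi_2$ be real standard Gaussians and $\omega_1,\omega_2$ complex Gaussians with $\mathbb E|\omega_r|^2=1$, all independent. Then
$$
\mathbb E\det M=\mathbb E\prod_l\Big(c_l+\frac{i\xi_1}{\sqrt N}\Big),\tag{A1}
$$
$$
\mathbb E(\det M)^2=\mathbb E\prod_l\Big[\Big(c_l+\frac{i\xi_1}{\sqrt N}\Big)\Big(c_l+\frac{i\xi_2}{\sqrt N}\Big)+\frac{|\omega_1|^2+|\omega_2|^2}N\Big].\tag{A2}
$$

To prove (A2), write $(\det M)^2$ as the Grassmann integral of $\exp\sum_{r=1,2}\bar\psi_r\cdot M\psi_r$. The average over $G$ produces the factor
$$
\exp\Big\{-\frac1{2N}\Big[(\bar\psi_1\!\cdot\psi_1)^2+(\bar\psi_2\!\cdot\psi_2)^2+2(\bar\psi_1\!\cdot\psi_2)(\bar\psi_2\!\cdot\psi_1)+2(\bar\psi_1\!\cdot\bar\psi_2)(\psi_1\!\cdot\psi_2)\Big]\Big\}.
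$$
This equals
$$
\mathbb E\exp\Big\{\frac i{\sqrt N}\Big[\xi_1\bar\psi_1\!\cdot\psi_1+\xi_2\bar\psi_2\!\cdot\psi_2+\omega_1\bar\psi_1\!\cdot\psi_2+\bar\omega_1\bar\psi_2\!\cdot\psi_1+\omega_2\bar\psi_1\!\cdot\bar\psi_2+\bar\omega_2\psi_1\!\cdot\psi_2\Big]\Big\}.
$$
The Grassmann integral now factorizes over $l$ and gives (A2). The same calculation with one copy gives (A1).

*Proof of (i).* Shift the contours by $\xi_r\to\xi_r+i\sqrt N\chi$. This replaces $c_l$ by $\lambda_l$ and produces a factor $e^{N\chi^2/2-i\sqrt N\chi\xi_r}$ for each $r$. Each bracket in (A2) then has modulus at most $\lambda_l^2+y/N$, where
$$
y=\tfrac12(\xi_1^2+\xi_2^2)+|\omega_1|^2+|\omega_2|^2 .
$$
The density of $y$ is $\frac12y^2e^{-y}$, which proves (10). The bound on $\mathbb EY^2$ follows from $\det(K^2+y/N)\le e^{yR_N}\det K^2$.

*Proof of (ii).* The same shift in (A1) gives
$$
\mathbb EY=\mathbb E\,e^{-i\sqrt N\chi\xi_1}\prod_l\Big(1+\frac{i\xi_1}{\sqrt N\lambda_l}\Big).
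$$
For fixed $\xi_1$ the integrand is $e^{-iZ\xi_1+R\xi_1^2/2}+o(1)$, and its modulus is at most $e^{R_N\xi_1^2/2}$. By dominated convergence,
$$
\mathbb EY=(1-R)^{-1/2}e^{-Z^2/(2(1-R))}+o(1).\tag{A3}
$$
We have $Y>0$ when $\operatorname{ind}M=j$, and $\mathbb EY^2$ is bounded. It therefore remains to show that $\operatorname{ind}M=j$ w.h.p.

Let $\lambda_1(M)\le\lambda_2(M)\le\cdots$ be the eigenvalues of $M$. Each has variance at most $2/N$. For $N^{-1/2}\ll|s|\ll\|K^{-1}\|^{-1}$ define
$$
M_s=(K+s)+N^{-1}\operatorname{tr}(K+s)^{-1}+G .
$$
Since $Z$ is bounded, $M_s=M+(1-R+o(1))s$.

If $j=0$, take $s<0$. Then (6) gives $\mathbb E\lambda_1(M_s)\ge0$, so $M$ is positive definite w.h.p. For general $j$, deleting a coordinate with $\lambda_l<0$ preserves the hypotheses and lowers $j$ by one. Deleting all $j$ of them and using interlacing gives $\lambda_{j+1}(M)>0$ w.h.p.

We finish by showing, by induction on $j\ge1$, that $\lambda_j(M)\le-\sigma$ w.h.p. whenever $N^{-1/2}\ll\sigma\ll\|K^{-1}\|^{-1}$. Take $s=3\sigma/(1-R)$, so that $M_s=M+(3+o(1))\sigma$. By interlacing and the induction hypothesis with $4\sigma$, the matrix $M_s$ has at least $j-1$ negative eigenvalues w.h.p. For $j=1$ this is vacuous.

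Apply (A3) and (i) to $M_s$, for which $Z=0$. By Cauchy–Schwarz, $\det M_s$ has sign $(-1)^j$ with probability bounded away from zero. Hence $\lambda_j(M_s)<0$, and so $\lambda_j(M)\le-2\sigma$, with probability bounded away from zero. The variance of $\lambda_j(M)$ is $o(\sigma^2)$, so $\lambda_j(M)\le-\sigma$ w.h.p. ∎

## References

[1] H. Ikeda, Bose-Einstein-like condensation of deformed random matrix: a replica approach, arXiv:2208.01848.

[2] S. Diederich and M. Opper, *Phys. Rev. A* **39** (1989) 4333.

[3] P. Biscari and G. Parisi, *J. Phys. A* **28** (1995) 4697.

[4] J. O. Lee and K. Schnelli, *Probab. Theory Relat. Fields* **164** (2016) 165.

[5] S. Franz, F. Nicoletti, G. Parisi and F. Ricci-Tersenghi, Delocalization transition in low energy excitation modes of vector spin glasses, arXiv:2108.11306.

[6] G. Bunin, *Phys. Rev. E* **95** (2017) 042414.

[7] G. Biroli, G. Bunin and C. Cammarota, *New J. Phys.* **20** (2018) 083051.

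[8] I. Akjouj, W. Hachem, M. Maïda and J. Najim, Equilibria of large random Lotka–Volterra systems with vanishing species: a mathematical approach, arXiv:2302.07820.

[9] T. Galla, Relative population size, co-operation pressure and strategy correlation in two-population evolutionary dynamics, arXiv:0711.0169.

[10] Y. Yoshino, T. Galla and K. Tokita, Rank abundance relations in evolutionary dynamics of random replicators, arXiv:0803.1082.

[11] V. Ros, F. Roy, G. Biroli, G. Bunin and A. M. Turner, Generalized Lotka–Volterra equations with random, non-reciprocal interactions: the typical number of equilibria, arXiv:2212.01837.

[12] Y. V. Fyodorov, *Phys. Rev. Lett.* **92** (2004) 240601.

[13] G. Ben Arous, P. Bourgade and B. McKenna, Landscape complexity beyond invariance and the elastic manifold, arXiv:2105.05051.

[14] B. Lacroix-A-Chez-Toine and Y. V. Fyodorov, *J. Phys. A* **55** (2022) 144001.

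[15] Y. V. Fyodorov and P. Le Doussal, *J. Stat. Phys.* **154** (2014) 466.

[16] D. Belius, J. Černý, S. Nakajima and M. A. Schmidt, *J. Stat. Phys.* **186** (2022) 12.

[17] R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007).

[18] A. Montanari and E. Richard, *IEEE Trans. Inf. Theory* **62** (2016) 1458.

[19] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009).

[20] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).

[21] E. Brézin and S. Hikami, *Commun. Math. Phys.* **223** (2001) 363.

[22] P. Desrosiers, *Nucl. Phys. B* **817** (2009) 224.
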